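# A Classification of Finite-Dimensional Filters in Flexible Tail Autoregressive Gamma Models of Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the flexible tail autoregressive gamma model of León-González (2019), the inverse volatility takes an autoregressive gamma step with $n$ degrees of freedom and is then multiplied by an independent shock. This paper determines the shock distributions for which the model can be filtered exactly with a fixed number of continuous statistics. We assume known parameters, a nonzero autoregressive coefficient and normal errors, and allow any shock distribution on $(0,\infty)$. Up to scale, only the beta distribution with parameters $(n-1)/2$ and $1/2$ qualifies, which requires $n>1$. In that case one statistic suffices if the initial precision is gamma with shape $n/2$. For every other shock distribution, a continuous statistic that determines the forecast density after $t$ observations needs $t$ components. If the shock is constant or has any other beta distribution, and the initial precision is a scale mixture of gammas, the forecast density determines every past squared residual. The classification extends to chi-squared measurements of volatility. With student-t errors no shock distribution qualifies.

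**JEL:** C11, C22, C58

**Keywords:** Finite-Dimensional Filters, Sufficient Statistics, Inverse Gamma Process, Exact Likelihood.

## 1 Introduction

The likelihood of a stochastic volatility model is a product of forecast densities that are rarely available in closed form, so inference usually relies on simulation (e.g. Kim et al. (1998)). The best known exception multiplies the precision in each period by a beta variable, chosen so that the filtering distribution stays in the gamma family. This device appears in Smith and Miller (1986) and Shephard (1994), and was extended by Uhlig (1997) and Windle and Carvalho (2014).

Another literature uses the autoregressive gamma (ARG) process of Gourieroux and Jasiak (2006) and its relatives. For certain measurement equations the filter is a finite mixture whose length grows with the sample (Genon-Catalot and Kessler (2004), Chaleyat-Maurel and Genon-Catalot (2006)). For volatility models, Creal (2017) and León-González and Majoni (2024) express the likelihood through infinite sums. León-González (2019) combined an ARG step with a beta multiplier in the flexible tail autoregressive gamma (FTARG) process, and estimated it by Gibbs sampling. He also suggested enlarging the family of distributions for the multiplier.

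There is also a general theory of finite-dimensional filters in discrete time. Bather (1965), Sawitzki (1981) and Ferrante and Runggaldier (1990) show, under regularity conditions, that such filters require an exponential family structure. Ferrante and Vidoni (1998) and Runggaldier and Spizzichino (2001) give constructions. Since the normal measurement density is already an exponential family, these results leave open which transition equations work.

We ask which distributions of the FTARG multiplier give a finite-dimensional filter, and how many statistics are needed otherwise. Up to scale, at most one distribution works. Checking that it works is elementary, and combines the beta device above with the known invariance of a gamma family under the ARG step. Our contribution is the converse.

The converse goes beyond the work cited above in two ways. First, it covers every distribution of the multiplier, with no assumption on its density, support or moments, and it allows statistics of any dimension. Second, it gives the exact number of statistics needed, which is the sample size. To our knowledge this is new even for the ARG model. Measuring the dimension of a sufficient statistic by the rank of a Jacobian is a classical idea (e.g. Barankin and Katz (1959)). The new step is to show that a single loss of rank determines the distribution of the multiplier.

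Section 2 sets out the model and Section 3 states the results. Section 4 applies them to models in use and Section 5 concludes. Proofs are in the appendix.

## 2 Models

### 2.1 The FTARG Process with a General Multiplier

Let $y_t=x_t\beta+\sigma_te_t$ with $e_t\sim N(0,1)$, and write $k_t=\sigma_t^{-2}$ and $r_t=y_t-x_t\beta$. We use $G$ for the gamma distribution (shape, scale), $B$ for the beta and $P$ for the Poisson. Starting from $k_0>0$, the precision evolves as

$$
h_t|k_{t-1}\sim P\Big(\frac{\rho^2k_{t-1}}{2\theta^2}\Big),\qquad k_t^*|h_t\sim G\Big(\frac n2+h_t,\,2\theta^2\Big),\qquad k_t=\widetilde T_t\,k_t^*. \tag{1}
$$

The multipliers $\widetilde T_t$ are independent draws from a distribution $F$ on $(0,\infty)$, independent of the other shocks. Throughout, $n$, $\theta^2$ and $\rho^2$ are positive real numbers and all parameters are known. Stationarity is not required.

The ARG model has $\widetilde T_t=1$, and León-González (2019) takes $F=B(\underline\alpha,\underline\beta)$. The scale of $F$ is immaterial, because the model is unchanged by the substitution

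$$
(\widetilde T_t,\rho^2,\theta^2)\mapsto(\widetilde T_t/C,\;C\rho^2,\;C\theta^2),\qquad C>0. \tag{2}
$$

We allow a slightly more general measurement equation. Given the precisions, the $r_t^2$ are independent with

$$
k_tr_t^2\sim\chi^2_\nu,\qquad \nu>0. \tag{3}
$$

Normal errors correspond to $\nu=1$. Other values cover a realized variance built from $\nu$ conditionally normal returns, or an exponential duration ($\nu=2$). We say that $F$ is **matched** if $n>\nu$ and, for some $C>0$,

$$
\widetilde T_t/C\sim B\Big(\frac{n-\nu}{2},\frac\nu2\Big).
$$

### 2.2 The Dimension of the Filter

For a history $R=(r_1^2,\dots,r_t^2)\in(0,\infty)^t$, let $f_t(\cdot|R)$ be the density of $r_{t+1}^2$ given by Bayes' formula. This forecast density and the filtering distribution of $k_t$ determine each other (Lemma 1 in the appendix).

Define $D_t$ as the smallest $d$ for which there is a continuous function $S:(0,\infty)^t\to\mathbb R^d$ such that

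$$
S(R)=S(R')\quad\Longrightarrow\quad f_t(\cdot|R)=f_t(\cdot|R').
$$

Continuity excludes encodings that interleave the digits of the observations. Storing the whole history shows that $D_t\le t$. We call the filter **finite-dimensional** if $D_t$ is bounded. Any exact recursion with a state of fixed dimension and continuous updates has this property, even if the updates change over time.

## 3 Exact Computation of the Filter

### 3.1 The Matched Multiplier

A matched multiplier removes $\nu$ degrees of freedom from a gamma precision, and the next observation restores them.

**Proposition 1** *In model (1), (3), let $n>\nu$, $F=B((n-\nu)/2,\nu/2)$ and $k_0\sim G(n/2,2\tau_0)$. Define*

$$
\bar\tau_t=\theta^2+\rho^2\tau_{t-1},\qquad \tau_t=\frac{\bar\tau_t}{1+\bar\tau_tr_t^2}.
$$

*Then $k_t|r_1^2,\dots,r_t^2\sim G(n/2,2\tau_t)$, and $D_t=1$ for all $t\ge1$. With normal errors the likelihood of $T$ observations is*

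$$
\prod_{t=1}^T\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\;\bar\tau_t^{1/2}\,(1+\bar\tau_tr_t^2)^{-n/2}.
$$

### 3.2 All Other Multipliers

One might expect other multipliers to be tractable at the cost of a few more statistics. Our main result shows that none of them allows even one dimension to be saved.

**Proposition 2** *In model (1), let $k_0$ have any distribution on $(0,\infty)$. Suppose that either*

*(i) the measurement equation is (3) and $F$ is not matched, or*

*(ii) $e_t$ is student-t with finitely many degrees of freedom and $F$ is arbitrary.*

*Then for every $t\ge1$ the map $R\mapsto f_t(\cdot|R)$ is locally one-to-one on an open subset of $(0,\infty)^t$ whose complement has Lebesgue measure zero. Consequently $D_t=t$.*

Together the two propositions give the classification. Under (3), **the filter is finite-dimensional for some initial distribution if and only if $F$ is matched**. When $k_0$ is gamma with shape $n/2$, either $D_t=1$ for all $t$ or $D_t=t$ for all $t$.

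The proof studies the function

$$
\Phi(s)=\Big(\frac n2+s\Big)\frac{E(\widetilde T_t^{\,s+1})}{E(\widetilde T_t^{\,s})}.
$$

If some observation fails to add a dimension, $\Phi$ is a ratio of two entire functions built from the filter. These functions depend on the data, but $\Phi$ does not. Letting the last residual grow shows that $\Phi$ has no poles and grows more slowly than any exponential. Positivity then forces $\Phi$ to be linear, so that $F$ is a scaled beta distribution or a point mass. The behavior of the filter near $k_t=0$ fixes the remaining parameter.

### 3.3 Beta Multipliers

For the ARG and for beta multipliers the conclusion holds globally, with no exceptional histories.

**Proposition 3** *In model (1) with normal errors, suppose that $\widetilde T_t=1$, or that $F=B(\underline\alpha,\underline\beta)$ with $(\underline\alpha,\underline\beta)\ne((n-1)/2,1/2)$. Let $k_0$ be the product of a gamma variable and an independent positive variable. Then for every $t\ge1$ and all $R,R'\in(0,\infty)^t$,*

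$$
f_t(\cdot|R)=f_t(\cdot|R')\quad\Longrightarrow\quad R=R'.
$$

Thus any statistic that determines the forecast density, continuous or not, determines all past squared residuals in their order. The assumption on $k_0$ covers a gamma start, and also the stationary distribution in Proposition 1 of León-González (2019).

## 4 Implications for Models in Use

León-González (2019) normalizes the multiplier by setting $\underline\alpha=\underline\beta=V/2$. With normal errors this is matched only when $V=1$ and $n=2$. The normalization therefore excludes almost all of the models in Proposition 1. The matched distribution does appear elsewhere in that paper, as the distribution of the auxiliary variable $m_t$ of its Gibbs sampler when $h_t=0$.

Table 1 lists the dimensions. Its last row belongs to the type of model whose filter is a finite mixture of growing length (e.g. Genon-Catalot and Kessler (2004)). No continuous reparameterization can remove that growth.

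| Multiplier | Measurement | $D_t$ |
|---|---|---|
| Constant (ARG) | Normal | $t$ |
| $B(V/2,V/2)$ with $(V,n)\ne(1,2)$ | Normal | $t$ |
| Any mixture of betas that is not matched | Normal | $t$ |
| $B((n-1)/2,1/2)$ with $n>1$ | Normal | $1$ |
| Any | Student-t | $t$ |
| Constant (ARG) | Equation (3), $\nu$ even | $t$ |

Table 1: Dimension of the filter when $k_0$ is gamma with shape $n/2$.

León-González (2019) specifies the distribution of $k_1$ rather than $k_0$. The posterior of $k_1$ given $y_1$ can then serve as the initial distribution in Proposition 2, which gives $D_t\ge t-1$ in cases (i) and (ii).

## 5 Conclusions

With known parameters and normal or chi-squared measurements, the FTARG process can have a finite-dimensional filter only when its multiplier is matched. For any other multiplier, and for every multiplier under student-t errors, exact forecasting needs as many continuous statistics as there are observations. These results concern exact computation, and do not limit the accuracy of truncated series or particle filters. We have not determined $D_t$ for a matched multiplier with initial distributions other than that of Proposition 1.

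## Appendix

### Proof of Proposition 1

By (1),

$$
E(e^{-\lambda k_t^*}|k_{t-1})=(1+2\theta^2\lambda)^{-n/2}\exp\Big(-\frac{\rho^2\lambda k_{t-1}}{1+2\theta^2\lambda}\Big).
$$

Condition on the first $t-1$ observations and suppose that $k_{t-1}\sim G(n/2,2\tau_{t-1})$. Averaging the display gives $(1+2\bar\tau_t\lambda)^{-n/2}$, so $k_t^*\sim G(n/2,2\bar\tau_t)$. Multiplying by the independent beta variable gives $k_t\sim G((n-\nu)/2,2\bar\tau_t)$.

The observation multiplies this density by $k^{\nu/2}e^{-r_t^2k/2}$, which gives $G(n/2,2\tau_t)$. For $\nu=1$, integrating the normal density against $G((n-1)/2,2\bar\tau_t)$ gives the stated likelihood factor. The forecast is a nonconstant function of $\tau_t$, so $D_t=1$. ∎

### Notation and a Preliminary Lemma

Rescale the data so that $2\theta^2=1$, and put

$$
a=n/2,\qquad c=\rho^2,\qquad \kappa=\nu/2,\qquad M(s)=E(\widetilde T_t^{\,s}).
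$$

We write $[x]_h$ for the rising factorial, and $C$ for positive constants that may change between formulas.

Let $A$ be the Markov kernel from $k_{t-1}$ to $k_t^*$, and $K$ the kernel from $k_{t-1}$ to $k_t$. For a finite signed measure $q$ on $(0,\infty)$, let

$$
\hat q(w)=\int e^{-wk}q(dk),\qquad \omega_h(q)=\int e^{-ck}\frac{(ck)^h}{h!}\,q(dk).
$$

Then $qA=\sum_h\omega_h(q)\,G(a+h,1)$. Whenever the integrals converge absolutely,

$$
H_q(\lambda):=\int e^{-\lambda k}(qA)(dk)=(1+\lambda)^{-a}\,\hat q\Big(\frac{c\lambda}{1+\lambda}\Big), \tag{4}
$$

$$
\int k^s(qK)(dk)=M(s)\int k^s(qA)(dk)=M(s)\sum_{h\ge0}\omega_h(q)\frac{\Gamma(a+h+s)}{\Gamma(a+h)}. \tag{5}
$$

If $q$ is positive and nonzero, then $qK$ has a positive density on $(0,\infty)$.

**Lemma 1** *The map $q\mapsto qK$ is one-to-one on finite signed measures. Under (3) or student-t errors, the forecast density and the filtering distribution determine each other.*

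*Proof.* The function $\int k^s(qA)(dk)$ is holomorphic on $-a<\operatorname{Re}s<0$ and continuous up to the imaginary axis. Suppose that $qK=0$. Since $M(i\xi)\ne0$ for small real $\xi$, (5) shows that this function vanishes on a segment of that axis. By the reflection principle it vanishes identically, so $qA=0$. By (4), $\hat q=0$ on $(0,c)$, and hence $q=0$.

For the second claim, $\ln r_{t+1}^2$ equals $-\ln k_{t+1}$ plus independent noise. The characteristic function of the noise is an exponential times a product of gamma functions, and has no zeros. The forecast therefore determines the conditional law of $k_{t+1}$, and by the first claim that of $k_t$. The reverse implication is immediate. ∎

Under (3), put $b_t=r_t^2/2$ and $\ell(k,b_t)=k^\kappa e^{-b_tk}$. For student-t errors with $\varpi$ degrees of freedom, put $b_t=r_t^2/\varpi$ and $\ell(k,b_t)=k^{1/2}(1+b_tk)^{-(\varpi+1)/2}$. Let $q_0$ be the law of $k_0$ and define

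$$
p_t=q_{t-1}K,\qquad q_t(dk)=\ell(k,b_t)\,p_t(dk).
$$

The filtering distribution is $q_t$ divided by its total mass. We write $q_t^b$ to show the dependence on $b=(b_1,\dots,b_t)$, and $\partial_j=\partial/\partial b_j$.

The factor $\ell(k,b_j)$ is holomorphic on $\operatorname{Re}b_j>0$ and bounded in $k$, locally uniformly in $b_j$. Hence $q_t^b(Z)$ is real analytic in $b$ for every Borel set $Z$. The derivatives $\partial_jq_t$ are finite signed measures, obtained by differentiating under the integral.

### Proof of Proposition 2

**Step 1: A rank condition.** Let $U_t$ be the set of $b\in(0,\infty)^t$ at which $q_t,\partial_1q_t,\dots,\partial_tq_t$ are linearly independent. Independence means that the determinant of their values on some $t+1$ Borel sets is nonzero. Each such determinant is analytic in $b$. Thus $U_t$ is either empty, or open with a complement of measure zero.

At a point of $U_t$, the $t$ derivatives of the normalized filter are linearly independent. The filtering probabilities of some $t$ sets then have an invertible Jacobian, so the filter is locally one-to-one. By Lemma 1 so is the forecast, and so is any statistic $S$ that determines it. A continuous injection of an open subset of $\mathbb R^t$ into $\mathbb R^d$ requires $d\ge t$, by invariance of domain. It therefore suffices to prove that every $U_t$ is nonempty.

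The set $U_1$ is nonempty because $p_1$ has a positive density and $\partial_1\ln\ell(k,b_1)$ is not constant in $k$. Suppose that $U_t\ne\emptyset$ and $U_{t+1}=\emptyset$ for some $t\ge1$. Fix $b\in U_t$ and write $q=q_t^b$. Dividing $q_{t+1}$ and its derivatives by $\ell(k,b_{t+1})$ shows that, for every $b_{t+1}>0$, the measures

$$
qK,\quad(\partial_1q)K,\ \dots,\ (\partial_tq)K,\quad \partial_{t+1}\ln\ell(k,b_{t+1})\cdot qK
$$

are linearly dependent. The first $t+1$ are independent by Lemma 1, so the last belongs to their span.

In case (ii), all the measures $k(1+b_{t+1}k)^{-1}qK$ with $b_{t+1}>0$ then lie in one finite-dimensional space. This is impossible, because $qK$ has a positive density and these rational functions have distinct poles. This proves (ii).

In case (i), for each $b\in U_t$ there is a linear combination $\dot q$ of $q,\partial_1q,\dots,\partial_tq$ such that

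$$
k\,(qK)(dk)=(\dot qK)(dk). \tag{6}
$$

The remaining steps deduce from (6) that $F$ is matched.

**Step 2: An identity between Mellin transforms.** Let $\eta$ be any linear combination of $q,\partial_1q,\dots,\partial_tq$, at any $b\in(0,\infty)^t$. Then $\int e^{\epsilon k}|\eta|(dk)<\infty$ for $0<\epsilon<b_t$. Also,

$$
e^{-ck}\frac{(ck)^h}{h!}\le\Big(\frac c{c+\epsilon}\Big)^he^{\epsilon k},
$$

and $h!/[a]_h$ grows at most polynomially. Using a slightly larger $\epsilon$ to absorb this factor, we obtain $\omega_h(|\eta|)\,h!/[a]_h\le C\,(c/(c+\epsilon))^h$. By the binomial series, the function

$$
\mu_\eta(s)=\sum_{h\ge0}\omega_h(\eta)\frac{[a+s]_h}{[a]_h}
$$

is entire and satisfies

$$
|\mu_\eta(s)|\le C\,(1+c/\epsilon)^{|s|}. \tag{7}
$$

Its exponential type is thus at most $\ln(1+c/b_t)$. For $\eta=q$ and $\eta=\partial_jq$, the series converges locally uniformly in $b$. Moreover,

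$$
\int k^s(\eta A)(dk)=\frac{\Gamma(a+s)}{\Gamma(a)}\,\mu_\eta(s),\qquad\operatorname{Re}s>-a,
$$

and $|\eta|A$ has an exponential moment.

If $M(j)<\infty$ for an integer $j\ge0$, the right side of (6) has a finite absolute moment of order $j$. The left side then gives $M(j+1)<\infty$. By induction $F$ has all positive moments, so $M$ is holomorphic on $\operatorname{Re}s>0$. Integrating $k^s$ in (6) gives

$$
(a+s)M(s+1)\,\mu_q(s+1)=M(s)\,\mu_{\dot q}(s),\qquad\operatorname{Re}s\ge0.
$$

Define the meromorphic function $\Phi(s)=\mu_{\dot q}(s)/\mu_q(s+1)$. For real $s\ge0$,

$$
\Phi(s)=(a+s)\frac{M(s+1)}{M(s)}. \tag{8}
$$

Hence $\Phi$ is the same function for every $b\in U_t$.

**Step 3: $\Phi$ is entire of exponential type zero.** We can write

$$
\mu_q(s)=\int\phi_s(k)\,q(dk),\qquad\phi_s(k)=e^{-ck}\,{}_1F_1(a+s;a;ck).
$$

For fixed $s$, the function $\phi_s$ is continuous, $\phi_s(0)=1$ and $|\phi_s(k)|\le e^{Ck}$.

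Fix $b_1,\dots,b_{t-1}$ and let $b_t\to\infty$. For any $\delta>0$, the part of the integral over $k>\delta$ is $O(e^{-b_t\delta})$. The total mass of $q$ is at least a constant times $e^{-b_t\delta/2}$, since $p_t$ has a positive density. Thus $\mu_q(s)$ divided by the mass of $q$ tends to 1.

As $U_t$ is dense, for each complex $s$ some $b\in U_t$ has $\mu_q(s+1)\ne0$. So $\Phi$ has no poles.

An entire ratio $f_1/f_2$ of entire functions of exponential type at most $\sigma$ has type at most $12\sigma$. Indeed, with $\mathcal T$ denoting the Nevanlinna characteristic (Hayman (1964, ch. 1)),

$$
\ln\max_{|s|=u}|f_1/f_2|\le3\mathcal T(2u,f_1/f_2)\le3\mathcal T(2u,f_1)+3\mathcal T(2u,f_2)+O(1)\le(12\sigma+o(1))u.
$$

The type of $\Phi$ is therefore at most $12\ln(1+c/b_t)$ for every $b\in U_t$. Since $b_t$ can be arbitrarily large, the type is zero.

**Step 4: $F$ is a scaled beta distribution or a point mass.** Let $s\ge0$ be real. Then $\phi_s>0$, so $\mu_{q^b}(s)$ is decreasing and log-convex in each $b_j$. Let $b'$ be $b$ with its $j$th coordinate halved. By convexity, (7) and $\mu_q(s)\ge\omega_0(q)>0$,

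$$
0\le-\frac{\mu_{\partial_jq}(s)}{\mu_q(s)}\le\frac2{b_j}\ln\frac{\mu_{q^{b'}}(s)}{\mu_{q^b}(s)}\le C(1+s).
$$

Since $\mu_q(s)\le\mu_q(s+1)$, this gives an upper bound on $\Phi$. The ratio $M(s+1)/M(s)$ is nondecreasing by log-convexity of $M$, which gives a lower bound. Together,

$$
(a+s)M(1)\le\Phi(s)\le C(1+s),\qquad s\ge0. \tag{9}
$$

By (8) and (9), $M(j)\le C^j$ for all integers $j\geq 0$, so $F$ has bounded support.

The identity $(a+s)M(s+1)=\Phi(s)M(s)$ holds throughout $\operatorname{Re}s>0$. If $M(s_0)=0$ there, then $M(s_0+j)=0$ for all integers $j\ge0$. The nonzero complex measure $u^{s_0}F(du)$ would then annihilate every polynomial on a compact interval, contradicting the Weierstrass theorem. Hence neither $M$ nor $\Phi$ vanishes on $\operatorname{Re}s>0$.

By the theorems of Hadamard and Lindelöf (Boas (1954, sections 2.7 and 2.10)), an entire function of exponential type zero with $\Phi(0)\ne0$ satisfies

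$$
\Phi(s)=\Phi(0)\lim_{u\to\infty}\prod_{|\zeta|\le u}(1-s/\zeta),
$$

where $\zeta$ runs over its zeros with multiplicity. For $s>0$ and $\operatorname{Re}\zeta\le0$ we have $|1-s/\zeta|\ge\max(1,s/|\zeta|)$. Two or more zeros would violate the upper bound in (9), and no zeros would violate the lower bound.

Therefore $\Phi(s)=C_0(s+\alpha)$ with $C_0,\alpha>0$. Monotonicity of $M(s+1)/M(s)$ gives $\alpha\le a$, and (8) gives $M(j)=C_0^j[\alpha]_j/[a]_j$. Thus

$$
\widetilde T_t/C_0\sim B(\alpha,a-\alpha),
$$

read as a point mass at 1 when $\alpha=a$. By (2) and a further rescaling of the data, we may assume that $C_0=1$.

**Step 5: The value of $\alpha$.** Let $g_j$ and $\dot g_j$ be the moments of $qA$ and $\dot qA$. Equation (6) now gives $(j+a)\dot g_j=(j+\alpha)g_{j+1}$. In terms of the Laplace transforms, near $\lambda=0$,

$$
\Big(a+\lambda\frac d{d\lambda}\Big)\big(H_{\dot q}+H_q'\big)=(a-\alpha)H_q'.
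$$

Put $w=c\lambda/(1+\lambda)$ and $N(w)=a\hat q(w)+(w-c)\hat q'(w)$. From (4),

$$
H_q'=-(1+\lambda)^{-a-1}N=(1+\lambda)^{-a}\,\frac{w-c}{c}\,N.
$$

For any differentiable $f$, the operator $a+\lambda\,d/d\lambda$ sends $(1+\lambda)^{-a}f(w)$ to $(1+\lambda)^{-a-1}(af+wf')$. Hence

$$
\Big(a+w\frac d{dw}\Big)\Big(\hat{\dot q}+\frac{w-c}{c}N\Big)=-(a-\alpha)N. \tag{10}
$$

This holds near $w=0$, and by analyticity for all $w>0$.

We examine (10) as $w\to\infty$. Let $Y_h\sim G(a+h,1)$ be independent of $\widetilde T_t$. Since $\widetilde T_tY_0\sim G(\alpha,1)$ and $Y_h$ increases stochastically with $h$,

$$
x^{-\alpha}\Pr(\widetilde T_tY_h\le x)\le1/\Gamma(\alpha+1).
$$

The left side has a limit as $x\to0$, which is positive for $h=0$. This is immediate if $\alpha=a$. Otherwise it follows by conditioning on $Y_h$, because $E(Y_h^{-\alpha})<\infty$.

By dominated convergence, $p_t((0,x])\sim L_0x^\alpha$ with $L_0>0$, and $|\partial_jp_t|((0,x])=O(x^\alpha)$ for $j<t$. Put $\gamma=\alpha+\kappa$ and $L=L_0\alpha\Gamma(\gamma)$. Note that $L$ does not depend on $b_t$. Using $q=k^\kappa e^{-b_tk}p_t$ and $\partial_tq=-kq$, integration by parts gives, for $i=0,1,2$,

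$$
\hat q^{(i)}(w)\sim(-1)^iL[\gamma]_i\,w^{-\gamma-i},\qquad \hat{\dot q}^{(i)}(w)=O(w^{-\gamma-i}).
$$

It follows that $w^\gamma N\to L(a-\gamma)$ and $w^{\gamma+1}N'\to-\gamma L(a-\gamma)$. Multiplying (10) by $w^{\gamma-1}$ and taking the limit yields

$$
(a-\gamma)(a+1-\gamma)=0.
$$

Suppose that $\gamma=a+1$, which is possible only if $\nu\ge2$. Multiply (10) by $w^{a-1}$ and integrate over $(0,\infty)$. The left side becomes

$$
\Big[w^a\Big(\hat{\dot q}+\frac{w-c}{c}N\Big)\Big]_0^\infty=-\frac Lc.
$$

On the right side, use $w^{a-1}N=(w^a\hat q)'-cw^{a-1}\hat q'$. We obtain, for every $b\in U_t$,

$$
L=c^2(a-\alpha)\Gamma(a)\int k^{1-a}\,q(dk).
$$

The left side is positive and does not depend on $b_t$. The right side is either zero or strictly decreasing in $b_t$. This is impossible on the open set $U_t$.

Hence $\gamma=a$, that is, $\alpha=(n-\nu)/2>0$. So $F$ is matched, contrary to (i). ∎

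### Proof of Proposition 3

Here $\kappa=1/2$. We will recover $b_t$ from the position of a singularity of a Laplace transform.

**Step 1: Analytic continuation.** Let $\Omega=\mathbb C\setminus(-\infty,0]$. By assumption, $\hat q_0(w)=E(1+vw)^{-\gamma_0}$ for some $\gamma_0>0$ and some positive random variable $v$. This function is holomorphic on $\Omega$ and bounded on each sector $|\arg w|\le\pi-\epsilon$.

The map $\lambda\mapsto c\lambda/(1+\lambda)$ sends $\Omega$ into itself without increasing $|\arg\lambda|$. So $H_{q_0}$ has the same two properties, and $\hat p_1(\lambda)=E\,H_{q_0}(\widetilde T_1\lambda)$ is holomorphic on $\Omega$.

If $\hat p_t$ is holomorphic on $\Omega$, the formula

$$
\hat q_t(w)=-\frac1{\sqrt\pi}\int_0^\infty\hat p_t'(w+b_t+u)\,u^{-1/2}\,du
$$

continues $\hat q_t$ to $\mathbb C\setminus(-\infty,-b_t]$. The integral converges locally uniformly because $|\hat p_t'(z)|\le|\hat p_t'(\operatorname{Re}z)|$ when $\operatorname{Re}z>0$. By induction and $\widetilde T_t\le1$, for every $t\ge1$ both $H_{q_t}$ and $\hat p_{t+1}$ are holomorphic on $\Omega$ and near 0.

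Call $x<0$ *regular* for a function on the upper half-plane if that function extends holomorphically to a disc around $x$.

**Step 2: For $t\ge1$, $H_{q_t}$ and $\hat p_{t+1}$ have the same regular points.** In the ARG case the two functions coincide. In the beta case, for $\delta>0$ and $\lambda$ in the upper half-plane, let

$$
I^\delta f(\lambda)=\frac1{\Gamma(\delta)}\int_0^\lambda(\lambda-z)^{\delta-1}f(z)\,dz,
$$

with the integral taken along the segment. Then

$$
\lambda^{\underline\alpha+\underline\beta-1}\,\hat p_{t+1}(\lambda)=\frac{\Gamma(\underline\alpha+\underline\beta)}{\Gamma(\underline\alpha)}\,I^{\underline\beta}\big[z^{\underline\alpha-1}H_{q_t}(z)\big](\lambda).
$$

The operator $I^{\underline\beta}$ is inverted by $(d/d\lambda)^lI^{l-\underline\beta}$ for an integer $l>\underline\beta$. It thus suffices to show that $I^\delta$ preserves regularity, for $f$ holomorphic on the upper half-plane and bounded by an integrable power near 0.

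Let $f$ extend to a disc around $x$, and take $z_0=x+i\epsilon$ in that disc. For $\lambda$ near $x$ in the upper half-plane, Cauchy's theorem replaces the segment $[0,\lambda]$ by $[0,z_0]\cup[z_0,\lambda]$. The first integral is holomorphic for $\lambda$ near $x$, since $[0,z_0]$ stays away from $x$. The second equals

$$
(\lambda-z_0)^\delta\int_0^1(1-u)^{\delta-1}f\big(z_0+u(\lambda-z_0)\big)\,du,
$$

which is also holomorphic near $x$.

**Step 3: For $t\ge1$, the leftmost point that is not regular for $H_{q_t}$ is $-1$.** Every $x<-1$ is regular by (4), because $cx/(1+x)>0$.

Suppose that $-1$ is regular too. In (4), $1+\lambda=c/(c-w)$, so $\lambda\uparrow-1$ corresponds to $w\to+\infty$. Thus $w^a\hat q_t(w)$ is a convergent power series in $1/w$ for large real $w$. Inverting term by term, the density of $q_t$ is $k^{a-1}$ times an entire function. The density of $p_t$ is then $k^{a-3/2}$ times an entire function. It follows that $\int k^sp_t(dk)$ continues meromorphically to $\operatorname{Re}s<0$, with poles only among

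$$
s=\tfrac12-a-j,\qquad j=0,1,2,\dots \tag{11}
$$

Now apply (5) with $q=q_{t-1}$. The sum in (5) is meromorphic on $-a-1<\operatorname{Re}s<0$. It is positive on $(-a,0)$, and its $h=0$ term gives it a pole at $-a$. Since $-a$ is not in (11), the continuation of $M$ must vanish at $-a$.

This is impossible in the ARG case, where $M=1$. In the beta case,

$$
M(s)=\frac{\Gamma(\underline\alpha+s)\,\Gamma(\underline\alpha+\underline\beta)}{\Gamma(\underline\alpha)\,\Gamma(\underline\alpha+\underline\beta+s)},
$$

so $\underline\alpha+\underline\beta=a-i$ for an integer $i\ge0$. In particular $\underline\alpha<a$, and the pole of $M$ at $-\underline\alpha$ is a pole of (5). By (11), $\underline\alpha=a-1/2$. Then $\underline\beta=1/2-i>0$ forces $\underline\beta=1/2$, which is the excluded case.

**Step 4: Recovering the history.** If two histories $b$ and $b'$ give the same forecast, then $q_t^b=Cq_t^{b'}$ by Lemma 1. Cancelling $k^{1/2}$ and taking Laplace transforms gives

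$$
\hat p_t^{\,b}(\lambda+b_t)=C\,\hat p_t^{\,b'}(\lambda+b_t'),
$$

and this identity extends to the upper half-plane.

For $t\ge2$, Steps 2 and 3 show that the leftmost points that are not regular for the two sides are $-1-b_t$ and $-1-b_t'$. Hence $b_t=b_t'$ and $p_t^b=Cp_t^{b'}$. Lemma 1 then gives $q_{t-1}^b=Cq_{t-1}^{b'}$.

Repeating the argument leads to $t=1$, where $e^{-b_1k}p_1$ and $e^{-b_1'k}p_1$ are proportional. Since $p_1$ has a density, $b_1=b_1'$. ∎
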